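# Two Scales from One Equation: A Short Proof for Optimal Learning of Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a scaling law on a limited budget requires deciding which small models to evaluate. The main theorem of *Extrapolating Large Models from the Small* says that a variance-minimizing design uses at most two non-zero model scales, and spends the whole budget if it uses two. We give a shorter proof. First, we describe each model by its cost, which makes the budget constraint linear. Second, we move budget between two models and find that all non-zero scales solve one equation, $a+bx=\lambda c'(x)$. Both conclusions follow by counting its roots. We also identify a degenerate case that the original statement overlooks. There an optimal design can fail to have the stated form, but can always be replaced by one that has it.

## 1 Introduction

Scaling laws predict the performance of a large language model from measurements on smaller ones (Kaplan et al., 2020; Hoffmann et al., 2022). These measurements are expensive, and the variance of the prediction depends on the scales at which they are taken. Choosing the number and the scales of the models under a budget is a non-convex optimization problem.

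Theorem 6.1 of *Extrapolating Large Models from the Small* (Anonymous, n.d.), which we call the source paper, describes the solutions of this problem and reduces it to one-dimensional searches. Its proof has three parts. It fixes the mean scale and passes to an auxiliary problem with two constraints. It then rules out three non-zero scales by a three-variable perturbation that solves both linearized constraints, whose effect is estimated by the mean value theorem. Finally, a different perturbation shows that two non-zero scales exhaust the budget.

This note makes two contributions. First, we replace these three parts by one observation: *at an optimum, an extra unit of budget has the same marginal effect on whichever non-zero model receives it*. The non-zero scales therefore lie where a line meets a multiple of the marginal cost, and both assertions can be read off at once. The proof uses the chain rule and the vanishing of the derivative at an interior minimum of a function of one variable. Second, we settle the case in which the only target is the mean of the evaluated scales. The claim about *every* optimal design is false in that case, while the claim that two non-zero scales *suffice* remains true.

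Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the theorem and explains the argument, and Section 5 concludes. The complete proof is in Appendix A.

## 2 Related Work

Several works study which models to use when fitting a scaling law. Choshen et al. (2024) give empirical guidance, Ruan et al. (2024) select subsets of available models by V-optimality, and Li et al. (2026) select runs sequentially from a finite pool by weighing variance reduction against cost. The formulation and the structure theorem considered here are those of the source paper. Its proof is the only one we know of.

Bounds on the number of distinct design points are classical in statistics. They go back to de la Garza (1954), with general versions by Yang (2010) and, through Chebyshev systems, by Dette & Melas (2011). Bounding a support by counting the roots of an optimality equation is a standard idea in that literature, and we borrow it. Those results concern designs with real-valued weights, whereas each model here is evaluated an integer number of times. The closest result we know for equally weighted points is the Equal Variable Theorem of Cîrtoaje (2007). It describes, in particular, the extrema of $\sum_j c(z_j)$ when $\sum_j z_j$ and $\sum_j z_j^2$ are fixed and $c'$ is strictly convex. We do not use it.

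On the technical side, the equality of marginal returns across funded activities is known as Gibbs' lemma (Danskin, 1967; see also Patriksson, 2008). It is an elementary case of the Karush–Kuhn–Tucker conditions, and the transfer argument we give for it is the usual one. Our contribution is to notice that it applies directly to the original objective, where it yields the whole theorem with no preliminary reduction.

## 3 The Active Selection Problem

**Background.** Evaluating a model of scale $X$ returns $Y=\alpha+\beta X+\epsilon$, where the errors are independent, with mean zero and variance $\sigma^2>0$. Models of scales $X_1,\dots,X_M$ have already been evaluated, where $M\ge 0$. A *design* is a list $z=(z_1,\dots,z_k)$ of additional scales $X_{M+j}=z_j\ge 0$. Write

$$
n=M+k,\qquad m=\frac1n\sum_{i=1}^n X_i,\qquad q=\frac1n\sum_{i=1}^n X_i^2 .
$$

For the least-squares line to be defined, the $n$ scales must not all coincide, so we require $q>m^2$. The prediction at a target $x$ is then

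$$
\widehat Y(x)=\frac1n\sum_{i=1}^n\Big(1+\frac{(x-m)(X_i-m)}{q-m^2}\Big)Y_i .
$$

Summing the squared coefficients gives $\operatorname{var}\widehat Y(x)=\frac{\sigma^2}{n}\big(1+\frac{(x-m)^2}{q-m^2}\big)$.

**Objective Function.** Targets are weighted by a measure $W$ on $[x_l,x_u]$, normalized to have mass one. The weighted prediction variance is

$$
R=\frac{\sigma^2}{n}\Big(1+\frac{D(m)}{q-m^2}\Big),\qquad D(m)=\int (x-m)^2\,dW(x). \tag{1}
$$

Here $D$ is a quadratic polynomial, and $D(m)>0$ unless $W$ is the point mass at $m$. Given a cost function $c$ and a budget $C$, a design is *optimal* if it solves

$$
\min_{k,\;z_1,\dots,z_k\ge 0} R\qquad\text{subject to}\qquad \sum_{j=1}^k c(z_j)\le C. \tag{2}
$$

This is problem (4) of the source paper.

## 4 Optimal Designs via Equal Marginal Returns

We keep the hypothesis of the source paper.

**Assumption 1.** The cost $c$ is twice differentiable on $[0,\infty)$, and both $c$ and $c''$ are non-negative and strictly increasing.

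Since $c''$ is strictly increasing, $c'$ is strictly convex. Moreover, $c''>0$ on $(0,\infty)$, so $c$ is strictly convex and the non-negative function $c'$ is strictly increasing. In particular, $c'(x)>0$ for $x>0$.

**Theorem 4.1** (Theorem 6.1 of the source paper, with the degenerate case made explicit). *Under Assumption 1, let $z$ be any optimal design. Unless $W$ is the point mass at $m$, one of the following holds:*

*(i) $z$ has exactly two distinct non-zero scales, and $\sum_{j=1}^k c(z_j)=C$;*

*(ii) $z$ has at most one distinct non-zero scale.*

*If $W$ is the point mass at $m$, some optimal design with the same $k$ satisfies (i) or (ii).*

In both alternatives, scales may be repeated and any number of models may have scale zero. Sorting the scales gives the two forms displayed in the source paper.

The idea is as follows. For fixed $k$, the objective depends on the design only through its first two moments. Hence $\partial R/\partial z_j=a+bz_j$, with the same $a$ and $b$ for all $j$. The change in $R$ per unit of budget spent on model $j$ is therefore

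$$
\frac{a+bz_j}{c'(z_j)} .
$$

If this ratio differed between two non-zero models, moving budget from one to the other would lower $R$. So it has a common value $\lambda$, which must be zero if budget is left over. The equation $a+bx=\lambda c'(x)$ has one root when $\lambda=0$ and at most two otherwise.

*Remark* 1 (The Exception Is Necessary). Take $M=0$, $c(x)=100+x^3$, $C=350$, and the single target $x=2$. At most three models are affordable, so $R\ge\sigma^2/3$ by Eq. (1). The design $(1,2,3)$ costs $336$ and attains this bound. It is thus optimal with three non-zero scales. The original proof tacitly assumes $D(m)>0$ when it replaces minimizing $R$ by maximizing the empirical variance. The exception never arises if $W$ is not a point mass, or if the target exceeds the evaluated scales, as it does in extrapolation.

*Remark* 2 (Exact Feasibility). The three-variable perturbation in the source paper preserves the cost only to first order. Since $c$ is strictly convex, it strictly increases the actual cost, and so needs a correction when the budget is tight. A transfer of budget preserves the total cost exactly, so our proof needs no such step.

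## 5 Conclusion and Further Remarks

The bound on the number of scales and the statement about the budget both come from counting the roots of $a+bx=\lambda c'(x)$. The argument also shows how little is needed. Outside the degenerate case it uses only local optimality for fixed $k$, and it applies unchanged to any differentiable criterion in $(m,q)$ whose derivative in $q$ is non-zero. One example is the variance $\sigma^2/\{n(q-m^2)\}$ of the estimated slope. Like the original theorem, it requires scales that can be varied continuously, and does not address selection from a fixed pool of models.

## References

Anonymous. Extrapolating large models from the small: Optimal learning of scaling laws. Manuscript, n.d. The copy consulted lists no authors.

L. Choshen, Y. Zhang, and J. Andreas. A hitchhiker's guide to scaling law estimation. arXiv:2410.11840, 2024.

V. Cîrtoaje. The equal variable method. *Journal of Inequalities in Pure and Applied Mathematics*, 8(1), Article 15, 2007.

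J. M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, 1967.

A. de la Garza. Spacing of information in polynomial regression. *Annals of Mathematical Statistics*, 25:123–130, 1954.

H. Dette and V. B. Melas. A note on the de la Garza phenomenon for locally optimal designs. *Annals of Statistics*, 39, 2011. arXiv:1105.3575.

J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

S. Li, S. Li, H. Lin, W. Sun, A. Talwalkar, and Y. Yang. Spend less, fit better: Budget-efficient scaling law fitting via active experiment selection. arXiv:2604.22753, 2026.

M. Patriksson. A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research*, 185:1–46, 2008.

Y. Ruan, C. J. Maddison, and T. Hashimoto. Observational scaling laws and the predictability of language model performance. arXiv:2405.10938, 2024.

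M. Yang. On the de la Garza phenomenon. *Annals of Statistics*, 38, 2010. arXiv:0912.3861.

## A Deferred Proofs

**Proof of Theorem 4.1 when $D(m)>0$.**

*Proof.* Keep $k$ and the zero scales fixed. We may assume that some scale is non-zero, since otherwise (ii) holds.

**Step 1: Moving budget.** Since $c'>0$ on $(0,\infty)$, we can use $u_j=c(z_j)$ as a coordinate in place of each non-zero $z_j$. By Eq. (1), $R$ is a smooth function of $(m,q)$, so the chain rule gives

$$
\frac{\partial R}{\partial u_j}=\frac{a+bz_j}{c'(z_j)},\qquad\text{where}\quad a=\frac1n\frac{\partial R}{\partial m},\quad b=\frac2n\frac{\partial R}{\partial q}
$$

are evaluated at the optimum. Neither $a$ nor $b$ depends on $j$, and $b<0$ because $D(m)>0$.

Replacing $(u_i,u_j)$ by $(u_i+t,u_j-t)$ preserves the total cost, so it gives a feasible design for all small $|t|$. The derivative of $R$ at $t=0$ must therefore vanish. Hence all the $\partial R/\partial u_j$ have a common value $\lambda$, and every non-zero scale solves

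$$
a+bx=\lambda c'(x). \tag{3}
$$

If the budget is not exhausted, a single $u_j$ can be moved in either direction, so $\lambda=0$.

**Step 2: Counting roots.** If $\lambda=0$, Eq. (3) has one root because $b\neq0$, and (ii) holds. If $\lambda\ne0$, the budget is exhausted, and Eq. (3) has at most two roots because a line meets the graph of the strictly convex function $c'$ at most twice. Thus (i) or (ii) holds. $\square$

**Proof of Theorem 4.1 when $D(m)=0$.**

*Proof.* We may assume that the $z_j$ are not all equal, since otherwise (ii) holds. Let $\bar z>0$ be their average, and consider

$$
z(t)=\big(\bar z-(k-1)t,\ \bar z+t,\ \dots,\ \bar z+t\big),\qquad 0\le t\le \frac{\bar z}{k-1}.
$$

By strict convexity of $c$, the cost of $z(0)$ is less than that of $z$, and hence less than $C$. Take the largest $t$ in this interval for which $z(t)$ costs at most $C$. By continuity, $t>0$, and either the first scale of $z(t)$ is zero or the cost of $z(t)$ equals $C$. So $z(t)$ satisfies (i) or (ii), and its scales are not all equal. It has the same $n$ and $m$ as $z$, so Eq. (1) gives $R=\sigma^2/n$ for both designs. Hence $z(t)$ is optimal. $\square$
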